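# A Short Convergence Proof for Multi-Objective SVGD and Langevin Dynamics with Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Tong and Liu proposed two methods for profiling a Pareto front, MOO-SVGD and MOO-LD. They showed that, for smooth strongly convex objectives, the continuous-time limits of both methods concentrate near the Pareto set. We give simpler proofs of both guarantees. For mean-field MOO-SVGD with a finite-range kernel, we track objective values instead of the norm of the descent direction. The direction is then never differentiated, and two regularity hypotheses on it disappear. The resulting bounds imply the original ones, once a factor dropped in the original calculation is restored. For MOO-LD, under the original third-derivative bound, one exponential supermartingale gives all four moment bounds with the same or better constants.

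## 1 Introduction

Multi-objective optimization (MOO) asks for the best trade-offs among objectives $f_1,\dots,f_m$ on $\mathbb R^d$. Multiple gradient descent [2, 3] finds one trade-off by moving against $g^*(x)$, the shortest convex combination of the gradients. To find many, Liu, Tong and Liu [1] add either the repulsive force of Stein variational gradient descent [4] (MOO-SVGD) or Langevin noise (MOO-LD). Their main theoretical result is that, for smooth strongly convex objectives, $G^*=\|g^*\|^2$ still becomes small on average. It has one part for each method [1, Theorems 3.2 and 3.4].

The original proofs differentiate $G^*$ along the dynamics, although $G^*$ is a minimum and need not be smooth. For MOO-SVGD, the proof assumes that $G^*$ is $C^1$ and that $g^*$ is Lipschitz, and it needs a lemma on $\nabla G^*$. For MOO-LD, it uses two drift calculations, a case distinction, and Dynkin's formula for nonsmooth functions. In this work we simplify both parts.

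- **MOO-SVGD.** The vector $-g^*$ is a descent direction for *every* weighted sum of the objectives, so we use an optimality gap as the test function. The driving force is handled by Young's inequality. The repulsive force cancels by symmetry, up to a Taylor remainder. The lemma and both regularity hypotheses become unnecessary.
- **MOO-LD.** We keep the idea of [1] of freezing the optimal weights, and use it to prove a single conditional estimate. Convexity turns this estimate into the four required bounds. There is one drift calculation and no case distinction, and Itô's formula is applied only to smooth functions.

We take the hypotheses and conclusions of [1] as they are used and displayed in its Appendix A. Its Theorems 3.1 and 3.3 are separate identities obtained by integration by parts, and we do not revisit them. No result of [1] is used in our proofs.

## 2 Background

**Multiple gradient descent.** Let $\Lambda$ be the probability simplex in $\mathbb R^m$. For $\lambda\in\Lambda$, put
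$$F_\lambda=\sum_i\lambda_if_i,\qquad g_\lambda=\nabla F_\lambda,\qquad G_\lambda=\|g_\lambda\|^2 .$$
Let $\lambda^*(x)$ minimize $G_\lambda(x)$ over $\Lambda$. We choose the minimizer of least norm, so that $\lambda^*$ is Borel. Set $g^*(x)=g_{\lambda^*(x)}(x)$ and $G^*=\|g^*\|^2$.

The vector $g^*(x)$ is the projection of the origin onto the convex hull of the gradients. Hence
$$g_\lambda(x)^\top g^*(x)\ge G^*(x)\qquad\text{for all }\lambda\in\Lambda. \tag{1}$$
For $C^1$ objectives, $g^*$ is continuous, because the projection is unique and $\Lambda$ is compact.

**Assumption 1.** Each $f_i$ is $C^2$ and $\mu I\preceq\nabla^2f_i\preceq\ell I$, where $\mu=c_1/2>0$ and $\ell=c_2/2$.

**Assumption 2.** Each $f_i$ is $C^3$ and $\|\nabla\Delta f_i\|\le c_3\sqrt d$.

Assumption 2 is the form in which the third-derivative bound enters [1]. We need it only for MOO-LD.

Under Assumption 1, the unique minimizer $x_\lambda$ of $F_\lambda$ is Pareto optimal, and $\|g_\lambda(x)\|\ge\mu\|x-x_\lambda\|$. So every $x$ lies within distance $\|g^*(x)\|/\mu$ of the Pareto set.

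## 3 Convergence Guarantees

Fix a temperature $\alpha>0$. The proofs are in Appendix A.

### 3.1 Multi-Objective SVGD

Let $k\ge0$ be a bounded symmetric Borel kernel that vanishes for $\|x-y\|\ge R$, and let $\gamma>0$. In [1], $k$ is a Gaussian kernel of bandwidth $\sigma$ cut off at $R=m_d\sigma$, and $\gamma=\alpha/\sigma^2$. The mean-field dynamics, with the velocity field of [1, Eq. (11)], is
$$\partial_t\rho_t=\nabla\cdot(\phi_{\rho_t}\rho_t),\qquad \phi_\rho(x)=\int k(x,y)\big(g^*(y)+\gamma(y-x)\big)\rho(y)\,dy. \tag{2}$$
A solution is a family of probability densities such that
$$\mathbb E_{\rho_0}h-\mathbb E_{\rho_t}h=\int_0^t\mathbb E_{\rho_s}\big[\nabla h^\top\phi_{\rho_s}\big]\,ds \tag{3}$$
for all $h\in C_c^\infty$. A fixed point is a solution that is constant in time. The field $\phi_\rho$ is locally bounded, uniformly in $\rho$, so (3) extends by mollification to compactly supported Lipschitz $h$.

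Write
$$\langle h\rangle_\rho=\iint h(x,y)\,k(x,y)\rho(x)\rho(y)\,dx\,dy .$$
By symmetry, $\langle G^*(x)\rangle_\rho=\langle G^*(y)\rangle_\rho$, and we denote both by $\langle G^*\rangle_\rho$.

**Theorem 1.** *Suppose Assumption 1 holds, and let $C=\ell(\ell+\gamma)R^2$.*

1. *Every fixed point $\rho^*$ of (2) satisfies $\langle G^*\rangle_{\rho^*}\le C\langle1\rangle_{\rho^*}$.*
2. *Every solution of (2) satisfies, for all $t>0$,*
$$\frac1t\int_0^t\Big(\langle G^*\rangle_{\rho_s}-C\langle1\rangle_{\rho_s}\Big)ds\le\frac{2\,\mathbb E_{\rho_0}G^*}{c_1t}.$$

The quantities in [1, Theorem 3.2] are
$$\|1_{[\rho]}\|_{\mathcal H}^2=\langle1\rangle_\rho,\qquad \|g^*_{[\rho]}\|_{\mathcal H}^2=\langle g^*(x)^\top g^*(y)\rangle_\rho\le\langle G^*\rangle_\rho ,$$
so Theorem 1 gives both claims of that theorem. Appendix B compares the constants and explains the factor dropped in [1].

### 3.2 Multi-Objective Langevin Dynamics

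As in [1], MOO-LD is the diffusion
$$dx_t=-g^*(x_t)\,dt+\sqrt{2\alpha}\,dw_t, \tag{4}$$
where $w$ is a Brownian motion. A law $\rho^*$ is stationary if (4) has a solution with $x_t\sim\rho^*$ for all $t$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $M=c_3^2\alpha/c_1+c_2^2$ and $0<b\le c_1/(4\alpha c_2^2)$.*

1. *Every stationary law satisfies*
$$\mathbb E_{\rho^*}G^*\le 4\alpha Md/c_1,\qquad \mathbb E_{\rho^*}e^{bG^*}\le e^{8\alpha bMd/c_1}.$$
2. *Every solution of (4) satisfies, for all $t\ge0$,*
$$\mathbb E\,G^*(x_t)\le e^{-c_1t/2}\,\mathbb E\,G^*(x_0)+4\alpha Md/c_1,$$
$$\mathbb E\,e^{bG^*(x_t)}\le e^{-2\alpha bMdt}\,\mathbb E\,e^{bG^*(x_0)}+e^{16\alpha bMd/c_1}.$$

The range of $b$ and the bounds on the mean are those of [1, Theorem 3.4]. The exponential bounds are stronger: there the decay rate is $\alpha bMd$ and the constant is $3e^{16\alpha bMd/c_1}$. Appendix C shows that Claim 1 also holds without Assumption 2.

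## 4 Related Work

**Descent directions.** Inequality (1) is the basic property of multiple gradient descent [2, 3]. Svaiter [5] showed that, for Lipschitz gradients, $g^*$ is in general only locally Hölder continuous with exponent $1/2$. This is a reason to avoid assuming that $g^*$ is Lipschitz. For stochastic multi-gradient descent, Chen [8, Eq. (16)] avoids comparing two descent directions by applying (1) to the direction actually used and then using Young's inequality. Our inequality (6) is the same step, with the displacement between two particles in place of the sampling error.

**Merit functions.** Our test function for MOO-SVGD is the minimax dual form of the merit function $\sup_z\min_i(f_i(x)-f_i(z))$ of Tanabe, Fukuda and Yamashita [6]. That function is an established measure of convergence for deterministic multi-objective dynamics; see, for example, [7]. We combine it with symmetrization, a standard device for pair interactions.

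**Exponential moments.** Time-weighted exponential supermartingales are standard for smooth Lyapunov functions; see Cox, Hutzenthaler and Jentzen [9, Corollary 2.4], and also [10]. The comparison of $G^*$ with $G_\lambda$ at the optimal weights, and the derivative calculation behind (9), come from [1]. Our simplification for MOO-LD lies in the passage from that calculation to the theorem.

## 5 Conclusion

For smooth strongly convex objectives, the guarantee for MOO-SVGD follows from two pointwise inequalities and the symmetry of the kernel. With a third-derivative bound, the guarantee for MOO-LD follows from one supermartingale. Like the original results, ours concern continuous time. Discretization error and nonconvex objectives are not covered.

## A Proofs

**Proof of Theorem 1.** Define the optimality gap
$$u(x)=\min_{\lambda\in\Lambda}\big(F_\lambda(x)-\min F_\lambda\big).$$
Strong convexity gives $F_\lambda-\min F_\lambda\le G_\lambda/c_1$, so $0\le u\le G^*/c_1$. The function $u$ is locally Lipschitz, and $u(x)\ge\min_i(f_i(x)-f_i(0))\to\infty$ as $\|x\|\to\infty$. Hence $U=\min(u,n)$ is Lipschitz and constant outside a compact set, and we may use it in (3).

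Let $U$ be differentiable at $x$, as it is almost everywhere, and let $\|y-x\|\le R$. At $x$, the function $U$ is touched from above by some $F_\lambda-\min F_\lambda$ if $u(x)<n$, and by the constant $n$ otherwise. Accordingly, $\nabla U(x)$ equals $g_\lambda(x)$ or $0$. Taylor's formula for the touching function gives
$$\nabla U(x)^\top(y-x)\ge U(y)-U(x)-\tfrac12\ell R^2. \tag{5}$$
Applying (1) at the point $y$ gives $g_\lambda(x)^\top g^*(y)\ge G^*(y)-\ell R\|g^*(y)\|$. So, by Young's inequality,
$$\nabla U(x)^\top g^*(y)\ge\tfrac12\mathbf 1_{\{u(x)<n\}}G^*(y)-\tfrac12\ell^2R^2. \tag{6}$$
Add $\gamma$ times (5) to (6) and apply $\langle\cdot\rangle_\rho$. Since $\langle U(y)-U(x)\rangle_\rho=0$ by symmetry, every density $\rho$ satisfies
$$2\,\mathbb E_\rho\big[\nabla U^\top\phi_\rho\big]\ge\big\langle\mathbf 1_{\{u(x)<n\}}G^*(y)\big\rangle_\rho-C\langle1\rangle_\rho. \tag{7}$$
By (3), the left side vanishes at a fixed point. Along a solution, its integral over $[0,t]$ is $2(\mathbb E_{\rho_0}U-\mathbb E_{\rho_t}U)\le2\,\mathbb E_{\rho_0}G^*/c_1$. Both claims follow by monotone convergence as $n\to\infty$. ∎

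**Proof of Theorem 2.** Put $K=2\alpha Md$, $a=c_1/2-\alpha bc_2^2\ge c_1/4$ and $\theta=e^{-at}$. We first prove
$$\mathbb E\big[e^{bG^*(x_t)}\,\big|\,x_0\big]\le\exp\Big(\theta\,bG^*(x_0)+(1-\theta)\,bK/a\Big). \tag{8}$$

We have $\nabla G_\lambda=2\nabla^2F_\lambda\,g_\lambda$ and $\Delta G_\lambda=2\|\nabla^2F_\lambda\|_F^2+2g_\lambda^\top\nabla\Delta F_\lambda$. At $\lambda=\lambda^*(x)$, where $g_\lambda(x)=g^*(x)$, this gives
$$
\begin{aligned}
-g^{*\top}\nabla G_\lambda+\alpha\Delta G_\lambda+\alpha b\|\nabla G_\lambda\|^2
&\le-c_1G^*+\tfrac12\alpha c_2^2d+2\alpha c_3\sqrt{dG^*}+\alpha bc_2^2G^*\\
&\le K-aG^*.
\end{aligned}\tag{9}
$$
The last step uses $2\alpha c_3\sqrt{dG^*}\le\frac12c_1G^*+2\alpha^2c_3^2d/c_1$.

For $0\le s\le t$, set
$$\Phi_\lambda(s,x)=be^{-a(t-s)}\big(G_\lambda(x)-K/a\big),\qquad \Phi=\min_\lambda\Phi_\lambda,$$
$$D_\lambda=\partial_s\Phi_\lambda-g^{*\top}\nabla\Phi_\lambda+\alpha\Delta\Phi_\lambda+\alpha\|\nabla\Phi_\lambda\|^2 .$$
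The function $D$ is continuous in $(\lambda,s,x)$. Since $be^{-a(t-s)}\le b$, inequality (9) gives $D_{\lambda^*(x)}(s,x)\le0$.

Divide $[0,t]$ into $n$ equal intervals. On each interval, let $\lambda_s$ be the value of $\lambda^*(x_\cdot)$ at its left endpoint. The increment of $\Phi$ over the interval is at most that of $\Phi_{\lambda_s}$, because the two agree at the left endpoint and $\Phi\le\Phi_{\lambda_s}$ at the right one. Applying Itô's formula on each interval and summing, we obtain
$$\Phi(t,x_t)-\Phi(0,x_0)-\varepsilon_n\le N_t-\tfrac12[N]_t,$$
where $[N]$ is the quadratic variation of $N$ and
$$N_r=\sqrt{2\alpha}\int_0^r\nabla\Phi_{\lambda_s}(s,x_s)^\top dw_s,\qquad \varepsilon_n=\int_0^t\max\big(D_{\lambda_s}(s,x_s),0\big)\,ds .$$
The path is continuous and $D$ is uniformly continuous on compact sets, so $\varepsilon_n\to0$ almost surely. The process $e^{N-[N]/2}$ is a positive local martingale starting at $1$, and hence a supermartingale. Fatou's lemma now gives $\mathbb E[e^{\Phi(t,x_t)-\Phi(0,x_0)}\mid x_0]\le1$, which is (8).

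*Claim 2.* By Jensen's inequality, (8) implies $\mathbb E[G^*(x_t)\mid x_0]\le\theta G^*(x_0)+K/a$. Letting $b\to0$, so that $a\to c_1/2$, gives the bound on the mean.

Next, $e^{at}\ge1+at$ gives $\theta t\le(1-\theta)/a$. So the exponent in (8) is at most
$$\theta\big(bG^*(x_0)-bKt\big)+(1-\theta)\,2bK/a .$$
By convexity, the right side of (8) is at most $e^{-bKt}e^{bG^*(x_0)}+e^{2bK/a}$. Take expectations and use $a\ge c_1/4$.

*Claim 1.* Take a stationary solution, and let $B_t$ be the right side of (8). By concavity, $\mathbb E_{\rho^*}\min(e^{bG^*},n)\le\mathbb E\min(B_t,n)$. Letting $t\to\infty$ and then $n\to\infty$ gives $\mathbb E_{\rho^*}e^{bG^*}\le e^{bK/a}\le e^{8\alpha bMd/c_1}$. Jensen's inequality gives $\mathbb E_{\rho^*}G^*\le K/a$, and we again let $b\to0$. ∎

## B Discussion on the Constants for MOO-SVGD

This appendix is needed only for the comparison with [1]. In addition to Assumption 1, suppose, as [1] does, that $g^*$ is $L$-Lipschitz.

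**The original constants.** Put $C_{\mathrm{disp}}=(L+\gamma)^2R^2/c_1^2$. The proof in [1] displays the constant $\frac12C_{\mathrm{disp}}$ for fixed points. Integrating its differential inequality gives Claim 2 for $\|g^*_{[\rho_s]}\|^2_{\mathcal H}$, with constant $C_{\mathrm{disp}}$.

However, its Eq. (12) bounds $\|\nabla G^*\|$ by $\|g^*\|$, whereas its Lemma A.1 provides $c_2\|g^*\|$. Restoring this factor replaces $C_{\mathrm{disp}}$ by
$$C_0=(c_2/c_1)^2(L+\gamma)^2R^2 .$$

Scaling confirms the omission. Multiplying all $f_i$ and $\alpha$ by $s$ preserves the fixed points and $C_{\mathrm{disp}}$, but multiplies $\|g^*_{[\rho]}\|_{\mathcal H}^2$ by $s^2$. Any fixed point at which this quantity is positive would therefore violate the uncorrected bound for large $s$.

We show below that $C_0$ is a valid constant in Claim 2 and that $\frac12C_0$ is valid in Claim 1. When $c_2\le1$, this also gives the displayed constants unchanged.

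**The constant $C_0$.** Strong convexity gives
$$\|g^*(x)\|\ge\mu\|x\|-\max_i\|\nabla f_i(0)\|. \tag{10}$$
Hence $L\ge\mu$, that is, $\ell\le(c_2/c_1)L$. It follows that $C\le(\ell+\gamma)^2R^2\le C_0$.

In the parameters of [1], our constant is $C=\ell(\ell\sigma^2+\alpha)m_d^2$. It stays bounded as $\sigma\to0$, while $C_0$ grows like $\sigma^{-2}$.

**The factor $\frac12$ at a fixed point.** Claim 1 and (10) give $\langle1+\|x\|^2\rangle_{\rho^*}<\infty$. We may therefore test the fixed-point equation with $f_1$ itself. Indeed, for a smooth cutoff $\chi$ equal to $1$ near the origin, the gradients of $f_1(x)\chi(x/n)$ are $O(1+\|x\|)$ uniformly in $n$, so dominated convergence applies.

Let $T(x)=g^*(x)+\gamma x$. Symmetry and (1) give
$$
\begin{aligned}
0&=\big\langle\nabla f_1(x)^\top\big(g^*(x)+T(y)-T(x)\big)\big\rangle_{\rho^*}\\
&=\big\langle\nabla f_1(x)^\top g^*(x)\big\rangle_{\rho^*}-\tfrac12\big\langle(\nabla f_1(x)-\nabla f_1(y))^\top(T(x)-T(y))\big\rangle_{\rho^*}\\
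&\ge\langle G^*\rangle_{\rho^*}-\tfrac12\ell(L+\gamma)R^2\langle1\rangle_{\rho^*}.
\end{aligned}
$$
So Claim 1 holds with the constant $\frac12\ell(L+\gamma)R^2\le\frac12C_0$.

## C Discussion on the Third Derivative

At stationarity, the optimality gap also removes Assumption 2.

**Proposition C.1.** *Suppose Assumption 1 holds and $0<b<c_1/(\alpha c_2^2)$. Then every stationary law of (4) satisfies*
$$\mathbb E_{\rho^*}G^*\le\frac{\alpha c_2^2d}{2c_1},\qquad \mathbb E_{\rho^*}e^{bG^*}\le\exp\Big(\frac{\alpha bc_2^2d}{2(c_1-\alpha bc_2^2)}\Big).$$

*Proof.* Let $V_\lambda=c_2(F_\lambda-\min F_\lambda)$ and $V=\min_\lambda V_\lambda=c_2u$. The function $V_\lambda(x)$ is jointly continuous, and it is convex in $\lambda$, so we can again select the minimizing $\lambda$ of least norm. Smoothness gives $G_\lambda\le V_\lambda$. At a minimizing $\lambda$ we therefore have
$$G^*\le G_\lambda\le V\le(c_2/c_1)G^*.$$
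Since $\nabla V_\lambda=c_2g_\lambda$, inequality (1) gives
$$-g^{*\top}\nabla V_\lambda+\alpha\Delta V_\lambda+\alpha b\|\nabla V_\lambda\|^2\le\tfrac12\alpha c_2^2d-(c_1-\alpha bc_2^2)V .$$
This is (9) for the $C^2$ family $V_\lambda$, with $K=\frac12\alpha c_2^2d$ and $a=c_1-\alpha bc_2^2>0$. The proofs of (8) and of Claim 1 of Theorem 2 then give $\mathbb E_{\rho^*}e^{bV}\le e^{bK/a}$. The exponential bound follows from $G^*\le V$. Jensen's inequality and $b\to0$ give the bound on the mean. ∎
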